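# Amortized Convex Optimization Is Cheaper Than One Gradient When Accuracy Is Expensive and the Dimension Is Fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far convex optimization can fall below the price of one gradient. When a gradient of accuracy $\delta$ costs $\delta^{-\gamma}$ with $\gamma>2$, Paing and Jacot showed that reaching loss $\varepsilon$ costs $\Theta(\varepsilon^{-\gamma})$. We minimize one smooth convex loss under many linear tilts, on a cube of fixed dimension $d\ge3$.

In their oracle model, we determine the cost of $M$ tilts up to logarithms, for every $\gamma>0$. For $2\le\gamma\le d$ and $M\le\varepsilon^{-d/2}$ it is $M^{1-\gamma/d}\varepsilon^{-\gamma}$. For $\gamma<2$, polynomially many tilts admit no sharing of work at all, beyond logarithms.

In their circuit model, we determine how the size of a solver for all tilts depends on the size of a circuit for the gradient. If the gradient has intrinsic exponent $\gamma\in[2,d]$, the possible exponents of the solver form exactly the interval $[\gamma/2,\ \gamma d/(\gamma+d)]$. The lower bounds are unconditional, and the extremal losses are obtained by counting.

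## 1 Introduction

An expensive loss $L$ is often minimized more than once. Dual methods, for instance, minimize $L-\langle z,\cdot\rangle$ for many tilts $z$. Paing and Jacot (2026) price gradient accuracy at $\delta^{-\gamma}$ and prove that, in the Harder-Than-Monte-Carlo (HTMC) regime $\gamma>2$, one convex problem costs as much as one gradient of accuracy $\varepsilon$.

They give two arguments for optimality. The first is an oracle lower bound for a single problem. The second treats a solver for all tilts as a circuit and shows that, under strong convexity, its exponent is half the intrinsic exponent of the gradient. Their Appendix C.3 notes that this second argument does not cover merely convex losses.

We show that in fixed dimension the convex exponent $\gamma>2$ is never intrinsic. It can always be lowered to the number $\tau$ given by

$$\frac1\tau=\frac1\gamma+\frac1d,$$

and we construct losses for which it can be lowered no further. The saving comes from work shared between tilts. We also charge for that work, in the oracle model, and obtain matching bounds for every rate and every number of tilts. Below $\gamma=2$, the lower bound hides an integration problem in the slope of a long flat valley. Appendix A discusses earlier work and the classical tools we use.

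## 2 Setup

Fix $d\ge3$, and let $Q=[0,1]^d$ and $Z=[-1,1]^d$. The class $\mathcal F$ consists of the convex functions $L:Q\to\mathbb R$ with $L(0)=0$ whose gradient is $1$-Lipschitz and takes values in $Z$. Any smooth convex loss on a cube has this form after normalization. For $z\in Z$, write

$$L_z(y)=L(y)-\langle z,y\rangle,\qquad \operatorname{gap}_z(y)=L_z(y)-\min_Q L_z .$$

Accuracies are assumed small. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of the logarithm of the inverse accuracy. These may depend on $d$ and $\gamma$, and on $L$ in statements about a single loss.

### 2.1 Two ways to pay for a solver

**Assumption 1 (Dyadic hierarchy, after Paing and Jacot).** There are maps $A_k:Q\to\mathbb R^d$, $k\ge0$, with $\|A_k(y)-\nabla L(y)\|\le2^{-k}$ for all $y$. One evaluation of $A_k$ costs $2^{\gamma k}$.

**The oracle model.** A randomized algorithm receives $z_1,\dots,z_M\in Z$ and queries the hierarchy adaptively. All other computation is free. For every $L\in\mathcal F$ and every hierarchy, it must return points $\hat y_i\in Q$ with $\mathbb E[\operatorname{gap}_{z_i}(\hat y_i)]\le\varepsilon$ for each $i$. Let $W(M,\varepsilon)$ be the least worst-case expected cost of doing so.

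**The circuit model.** A Boolean circuit reads finitely many binary digits of each input coordinate and writes its output in binary. Gates have fan-in at most two, and size counts all nodes. Define:

- $C(\nabla L,\delta)$, the least size of a circuit that approximates $\nabla L$ within $\delta$ on all of $Q$;
- $S(L,\varepsilon)$, the least size of a circuit that maps every $z\in Z$ to some $y\in Q$ with $\operatorname{gap}_z(y)\le\varepsilon$.

Circuits may depend on $L$. The intrinsic exponents are

$$\gamma_{\min}=\limsup_{\delta\to0}\frac{\log C(\nabla L,\delta)}{\log(1/\delta)},\qquad 
\tau_{\min}=\limsup_{\varepsilon\to0}\frac{\log S(L,\varepsilon)}{\log(1/\varepsilon)} .$$

The first is the critical exponent of the HTMC norm of Jacot (2025), as used by Paing and Jacot.

### 2.2 Trading accuracy for a table

Over a distance $h$, a gradient error $\delta$ changes the loss by only $\delta h$. Short segments are therefore cheap. Put

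$$q=\max\Big\{1,\frac{4+\gamma}{3\gamma}\Big\},\qquad 
I_\eta(h)=\eta^{-\gamma/2}\Big(\frac h{\sqrt\eta}\Big)^{q\gamma}. \tag{1}$$

For $\gamma\ge2$ we have $q=1$ and $I_\eta(h)=(h/\eta)^\gamma$. We say that an event has *overwhelming probability* if its failure probability is smaller than every fixed power of $\eta$.

**Proposition 2 (Differences of values).** Let $L\in\mathcal F$ satisfy Assumption 1, and let $\sqrt\eta\le h\le1$. For $p,p'\in Q$ with $\|p-p'\|_\infty\le h$, one can estimate $L(p')-L(p)$ within $\tilde O(\eta)$, with overwhelming probability, at cost $\tilde O(I_\eta(h))$.

For powers of two $\rho\le\ell\le1$, the *skeleton* is the set of points of $Q$ with at least one coordinate in $\ell\mathbb Z$. The *anchors* are the points of $\rho\mathbb Z^d$ on the skeleton. There are $O(\ell^{-1}\rho^{-(d-1)})$ of them.

**Proposition 3 (Solving from a table).** In the same setting, let $\sqrt\eta\le\rho\le\ell\le1$, and suppose $L$ is known within $\tilde O(\eta)$ at the anchors. Then any tilt can be solved to gap $\tilde O(\eta)$, with overwhelming probability, at cost

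$$\tilde O\big(I_\eta(\rho)+(\ell/\eta)^\gamma\big).$$

*Sketch of proofs.* Proposition 2 is stratified multilevel quadrature along the segment. It extends the table to the whole skeleton. Values on the skeleton locate a box of side at most $2\ell$ containing a near-minimizer, and inside that box gradients of accuracy $\eta/\ell$ suffice. See Appendices B.1–B.3. ∎

## 3 The cost of many problems

**Theorem 4 (Amortized cost).** Let $d\ge3$, $\gamma>0$, $M\ge1$ and $\bar M=\min\{M,\varepsilon^{-d/2}\}$. Up to logarithmic factors in $1/\varepsilon$, the cost $W(M,\varepsilon)$ is bounded above and below as follows.

| Regime | Total cost |
|---|---|
| $\gamma\ge d$ | $\varepsilon^{-\gamma}$ |
| $2\le\gamma\le d$ | $\bar M^{1-\gamma/d}\,\varepsilon^{-\gamma}$ |
| $\gamma<2$ and $M\le M_0$ | $M\,\varepsilon^{-\gamma}$ |
| $\gamma<2$ and $M\ge M_0$ | $M_0^{\alpha}\,\bar M^{1-\alpha}\,\varepsilon^{-\gamma}$ |

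In the last two rows,

$$M_0=\varepsilon^{-(d-1)(2-\gamma)/(4+\gamma)},\qquad \alpha=\frac{\gamma(4+\gamma)}{4+(3d-2)\gamma}.$$

*Sketch of proof.* Choose $\ell$ and $\rho$ so that there are about $M$ anchors and the two costs in Proposition 3 agree. Building the table then costs as much as using it.

For the lower bound, cut $Q$ into cells of shape $\ell\times\rho^{d-1}$. Each cell holds a valley of length $\ell$, selected by one tilt. The slope of the valley is a sum of random signs carried by shells around it. An algorithm can measure the slope directly, or learn the signs one by one from coarser queries. The two strategies have the two costs of Proposition 3. See Appendices B.4 and C.2. ∎

**The threshold returns.** A single problem in fixed dimension costs $\tilde\Theta(\varepsilon^{-\gamma})$ at every rate, so it does not detect $\gamma=2$. Many problems do. For $\gamma\ge2$, any polynomial number of tilts gives a polynomial saving over separate solves. For $\gamma<2$, separate solves remain optimal up to $M_0$ tilts. For $\gamma\ge d$, all tilts together cost as much as one, up to logarithms.

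## 4 The intrinsic exponent of a solver

**Theorem 5 (Attainable exponents).** Let $d\ge3$.

**(a)** Every $L\in\mathcal F$ satisfies $\gamma_{\min}\le d$ and $\gamma_{\min}/2\le\tau_{\min}\le\gamma_{\min}$.

**(b)** If $L\in\mathcal F$, $2\le\gamma\le d$ and $C(\nabla L,\delta)=\tilde O(\delta^{-\gamma})$, then

$$S(L,\varepsilon)=\tilde O\big(\varepsilon^{-\gamma d/(\gamma+d)}\big).$$

**(c)** For every $0<\gamma\le d$ and $\gamma/2\le\tau\le\gamma d/(\gamma+d)$, there is a single $L\in\mathcal F$ such that, at all small accuracies,

$$\tilde\Omega(\delta^{-\gamma})\le C(\nabla L,\delta)\le O(\delta^{-\gamma}),\qquad S(L,\varepsilon)=\tilde\Theta(\varepsilon^{-\tau}).$$

Hence, among losses with $\gamma_{\min}=\gamma\in[2,d]$, the values of $\tau_{\min}$ form exactly the interval $[\gamma/2,\ \gamma d/(\gamma+d)]$.

*Sketch of proof.* A solver supplies approximate subgradients of the conjugate, from which $\nabla L$ can be recovered within $O(\sqrt\varepsilon)$. This gives $\tau_{\min}\ge\gamma_{\min}/2$. For (b), hardwire a table of spacing $\rho$ and balance $\rho^{-d}$ against $(\rho/\varepsilon)^\gamma$.

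For (c), at each dyadic scale $\varepsilon$ place about $\varepsilon^{-\tau}$ signed bumps of height $\varepsilon$ and width $\varepsilon^{1-\tau/\gamma}$. Their curvature is bounded when $\tau\ge\gamma/2$, and they fit in the cube when $\tau\le\gamma d/(\gamma+d)$. Any solver must encode their signs. See Appendices B.5 and C.3. ∎

Part (a) removes strong convexity from the duality bound of Paing and Jacot. Their two exponents, $\gamma/2$ and $\gamma$, are the endpoints of the interval in the limit $d\to\infty$. For $\gamma=3$ and $d=6$, for example, the worst solver has exponent $2$. This does not contradict their oracle lower bound, whose algorithm knows nothing about the loss in advance.

## 5 Conclusion

In fixed dimension, the one-gradient cost can be beaten by sharing work between tilts. Theorem 4 gives the best possible saving in the oracle model at every rate. Theorem 5 gives it in the circuit model for intrinsic exponents at least $2$.

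Two questions remain. For $\gamma_{\min}<2$, we do not know whether $\tau_{\min}$ can exceed $\gamma_{\min}d/(\gamma_{\min}+d)$. Also, the signs in Theorem 5(c) come from counting, so we give no explicit hard loss.

## Appendix A. Related work

**Priced accuracy.** The hierarchy, the oracle model and the use of tilts to define an intrinsic cost all come from Paing and Jacot (2026), the closest work. In the HTMC regime, solving each tilt separately at their rate costs $M\varepsilon^{-\gamma}$, while their lower bound is $\varepsilon^{-\gamma}$. Hu et al. (2024) study multilevel gradient methods for a single problem. Charging for precision is classical in information-based complexity (Plaskota, 1996).

**Shared work.** Multilevel estimation is due to Heinrich and to Giles (2008). Its use to share work across a parameter appears in Heinrich and Sindambiwe (1999), and Jacot (2025) uses it to build circuits. Pan et al. (2026) bound the memory needed in parametric optimization when the online stage is a fixed number of projected gradient steps. Our lower bounds allow arbitrary algorithms and charge for accuracy.

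**Classical tools.** The searches of Appendix B.2 are variants of standard localization methods (Nemirovski and Yudin, 1983), with cuts averaged as in Nemirovski, Onn and Rothblum (2010). Recovering gradients from a solver follows the equivalence of optimization and separation (Grötschel, Lovász and Schrijver, 1988).

The signed shells adapt the integration lower bound of Bakhvalov (1959). Theorem 5(c) combines convex packings in the style of Bronshtein (1976) with the counting argument of Shannon (1949). Paing and Jacot already point to metric entropy as a source of hard classes of gradients.

## Appendix B. Proofs

### B.1 Proof of Proposition 2

Let $v=p'-p$ and $\phi(t)=\langle\nabla L(p+tv),v\rangle$, so that $L(p')-L(p)=\int_0^1\phi$. Define $\phi_k$ in the same way from $A_k$. Then $\phi$ is $O(h^2)$-Lipschitz and $|\phi_k-\phi|=O(h2^{-k})$. Set

$$k_0=\lceil\log_2(h^{1/3}\eta^{-2/3})\rceil,\qquad k_1=\lceil\log_2(h/\eta)\rceil,\qquad n_k=4^{k_1-k}.$$

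Since $h\ge\sqrt\eta$, we have $0\le k_0\le k_1$. Moreover $n_{k_0}\asymp(h^2/\eta)^{2/3}$.

Let $\Delta_{k_0}=\phi_{k_0}$, and let $\Delta_k=\phi_k-\phi_{k-1}$ for $k_0<k\le k_1$. The mean of $\sum_k\Delta_k=\phi_{k_1}$ over the grid $4^{-k_1}\mathbb Z\cap[0,1)$ is within $O(\eta)$ of $\int_0^1\phi$.

To estimate the grid mean of $\Delta_k$, split the grid into $n_k$ equal consecutive blocks. Draw one uniform point from each, independently, and average. For $k>k_0$, the oscillation of $\Delta_k$ on a block is $O(h2^{-k})=O(\eta\sqrt{n_k})$. For $k=k_0$ there is an extra term $O(h^2/n_{k_0})$, which is also $O(\eta\sqrt{n_{k_0}})$.

By Hoeffding's inequality, each level has error $O(\eta s)$ with probability at least $1-2e^{-s^2}$. Take $s=\log(1/\eta)$ and sum over the $O(\log(1/\eta))$ levels.

The cost is at most $2\sum_k n_k2^{\gamma k}$, whose terms form a geometric sequence. The largest has order $(h/\eta)^\gamma$ if $\gamma\ge2$, and order $(h/\eta)^\gamma(h^2/\eta)^{(2-\gamma)/3}$ if $\gamma<2$. In both cases this is $I_\eta(h)$. ∎

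### B.2 Two searches in fixed dimension

**Lemma 6 (Search by values).**

(a) Let $\phi$ be convex on $[0,1]$, and let $\ell\le1$ be a power of two. From $O(\log(2/\ell))$ values at points of $\ell\mathbb Z$, each within $\eta$, one can find an interval of length at most $2\ell$ on which the minimum is at most $\min\phi+O(\eta\log(2/\ell))$.

(b) Let $F$ be convex and $O(1)$-Lipschitz on a box in $Q$. From $\tilde O(1)$ values, each within $\tilde O(\eta)$, one can find an $\tilde O(\eta)$-minimizer, and hence $\min F$ within $\tilde O(\eta)$.

*Proof.* (a) Maintain an interval of length $4h$ with endpoints in $h\mathbb Z$, starting from $h=1/4$. While $h\ge\ell$, evaluate its five points of $h\mathbb Z$, and let $u$ have the smallest reported value. Keep a subinterval of length $2h$, with endpoints in $h\mathbb Z$, that contains all its points within $h$ of $u$. Then halve $h$.

If a point $t>u+h$ is discarded, then $\phi(u+h)\ge\phi(u)-2\eta$. Convexity gives $\phi(t)\ge\phi(u+h)-6\eta$. The left side is symmetric, so each round raises the minimum by at most $6\eta$.

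(b) Partial minimization preserves convexity and the Lipschitz bound. Apply (a), with $\ell\asymp\eta$, to the minimum of $F$ over all coordinates but the first, rescaled to $[0,1]$. Evaluate that minimum recursively. Return an endpoint of the final interval, completed by its recursive solution. There are at most $d$ levels, and each multiplies the error and the number of calls by $O(\log(1/\eta))$. ∎

**Lemma 7 (Search by cuts).** Let $F$ be convex on a box $B\subset\mathbb R^d$ of diameter $O(1)$. Suppose a query at $x$ returns $g$ with $\|g\|=O(1)$ and

$$F(x')\ge F(x)+\langle g,x'-x\rangle-O(\eta)\qquad\text{for all }x'\in B. \tag{2}$$

Then $\tilde O(1)$ queries give an $O(\eta)$-minimizer.

*Proof.* Given values $u$ of the first $k$ coordinates, call $(x,g)$ a *certificate for $u$* if $x\in B$ extends $u$, the vector $g$ is supported on the first $k$ coordinates with $\|g\|=O(1)$, and (2) holds. For $k=d$, one query gives a certificate. For $k=0$, a certificate is an $O(\eta)$-minimizer.

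To pass from $k$ to $k-1$, write $(x^t,g^t)$ for a certificate for $(u,t)$. If $g^t_k\ge0$ at the left endpoint of the $k$th side of $B$, set that coordinate of $g^t$ to zero. This preserves (2). Do the same if $g_k^t\le0$ at the right endpoint.

Otherwise, bisection finds $a<b\le a+\eta$ with $g_k^a<0\le g_k^b$. Choose $\lambda\in[0,1]$ with $\lambda g_k^a+(1-\lambda)g_k^b=0$, and average the two certificates with these weights. By convexity, the average satisfies (2) with additional error

$$\lambda g_k^aa+(1-\lambda)g_k^bb=(1-\lambda)g_k^b(b-a)=O(\eta).$$

Each of the $d$ levels makes $O(\log(1/\eta))$ calls to the next. ∎

### B.3 Proof of Proposition 3

Rounding a point of the skeleton down to $\rho\mathbb Z^d$ gives an anchor, because a coordinate in $\ell\mathbb Z$ is unchanged. The table and Proposition 2 therefore give $L_z$ anywhere on the skeleton, within $\tilde O(\eta)$, at cost $\tilde O(I_\eta(\rho))$.

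Start with $B=Q$. For $i=1,\dots,d$, apply Lemma 6(a) to

$$\phi(t)=\min\{L_z(y):y\in B,\ y_i=t\},$$

and replace the $i$th side of $B$ by the interval found. Only points $t\in\ell\mathbb Z$ are requested. The corresponding slices lie in the skeleton, so Lemma 6(b) supplies $\phi(t)$ within $\tilde O(\eta)$.

The final box has sides at most $2\ell$ and satisfies $\min_BL_z\le\min_QL_z+\tilde O(\eta)$. On it, $g=A_k(x)-z$ satisfies (2) when $2^{-k}\asymp\eta/\ell$. Lemma 7 finishes at cost $\tilde O((\ell/\eta)^\gamma)$.

Proposition 2 is called $\tilde O(1)$ times, with fresh randomness each time. All calls succeed with overwhelming probability. ∎

### B.4 The upper bound of Theorem 4

For every $\gamma$, write

$$M_0=\varepsilon^{-(d-1)(q-1)/(2q)},\qquad \alpha=\frac{q\gamma}{d-1+q}.$$

These agree with the theorem for $\gamma<2$, and equal $1$ and $\gamma/d$ otherwise. For $M_0\le M\le\varepsilon^{-d/2}$, define

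$$u=(\varepsilon^{-d/2}/M)^{1/(d-1+q)},\qquad \rho=u\sqrt\varepsilon,\qquad \ell=u^q\sqrt\varepsilon. \tag{3}$$

Substitution gives

$$\sqrt\varepsilon\le\rho\le\ell\le1,\qquad \ell\rho^{d-1}=\frac1M,\qquad I_\varepsilon(\rho)=\Big(\frac\ell\varepsilon\Big)^\gamma=\varepsilon^{-\gamma}\Big(\frac{M_0}M\Big)^\alpha. \tag{4}$$

Let $\eta$ be $\varepsilon$ divided by a sufficiently large power of $\log(1/\varepsilon)$.

**Few tilts.** If $M\le M_0$, apply Lemma 7 on $Q$ to each tilt, with $2^{-k}\asymp\eta$. This costs $\tilde O(M\varepsilon^{-\gamma})$.

**Building a table.** Let $\sqrt\eta\le\rho\le\ell\le1$ be powers of two. For $h=1,\frac12,\dots,\rho$, let $P_h$ be the set of points of $h\mathbb Z^d$ on the skeleton. Then

$$|P_h|=O\big(\min\{h^{-d},\ \ell^{-1}h^{-(d-1)}\}\big).$$

For $h<1$, join each point of $P_h$ to its downward rounding in $2h\mathbb Z^d$. That rounding lies in $P_{2h}$: either $2h\le\ell$ and the coordinate in $\ell\mathbb Z$ is kept, or the whole grid lies on the skeleton. Join the points of $P_1$ to the origin.

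Apply Proposition 2 to each edge and sum along paths, which have logarithmic length. This gives the table at cost $\tilde O(\sum_h|P_h|I_\eta(h))$, where $I_\eta(h)$ is proportional to $h^{q\gamma}$.

- If $\gamma<2$, then $q\gamma<2\le d-1$, so the cost is $\tilde O(\ell^{-1}\rho^{-(d-1)}I_\eta(\rho))$.
- If $2\le\gamma\le d$ and $\ell=\rho$, the bound $|P_h|=O(h^{-d})$ gives the same cost.
- If $\gamma\ge d$, the cost is $\tilde O(\varepsilon^{-\gamma})$.

**Intermediate $M$.** Let $\gamma\le d$ and $M_0\le M\le\varepsilon^{-d/2}$. Round the lengths in (3) up to powers of two. By (4), the table and $M$ applications of Proposition 3 together cost $\tilde O(M\varepsilon^{-\gamma}(M_0/M)^\alpha)$.

**All tilts at once.** If $\gamma\ge d$ or $M\ge\varepsilon^{-d/2}$, take $\ell=\rho\asymp\sqrt\eta$. The table covers a full grid and costs $\tilde O(\varepsilon^{-\gamma}+\varepsilon^{-(d+\gamma)/2})$, which is the claimed bound.

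For each tilt, return the best tabulated point. The grid point nearest to a minimizer lies in the smallest face of $Q$ containing that minimizer. The gradient of $L_z$ along this face vanishes at the minimizer, so the grid point has gap $O(\eta)$. The returned point thus has gap $\tilde O(\eta)$.

In every case, Proposition 2 is called at most polynomially many times in $1/\varepsilon$, and gaps are always $O(1)$. Failures therefore contribute $o(\varepsilon)$ to each expected gap. ∎

### B.5 Proof of Theorem 5(a) and (b)

We use three standard facts (see Arora and Barak, 2009, Chapter 6):

1. A one-bit table with $N$ entries has a circuit of size $O(N)$.
2. A polynomial-time computation on $b$ bits has circuits of size $b^{O(1)}$.
3. There are $2^{O(s\log s)}$ circuits of size at most $s$.

In all the procedures above, tilts and oracle answers may be truncated to $O(\log(1/\varepsilon))$ digits. All intermediate numbers are then rationals of that length, since Lemma 7 nests only $d$ averages. After padding the loops, the sequence of queried levels is fixed in advance. Each query can thus be replaced by a copy of a circuit, with polylogarithmic overhead.

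**Part (b).** Hardwire the table of Proposition 3, with $\eta$ as in B.4 and $\ell=\rho\asymp\varepsilon^{\gamma/(\gamma+d)}\ge\sqrt\varepsilon$. There are polynomially many truncated tilts, and each is solved with overwhelming probability. Some fixed choice of the random bits therefore solves them all (Adleman, 1978). The resulting circuit has size

$$\tilde O\big(\rho^{-d}+(\rho/\varepsilon)^\gamma\big)=\tilde O\big(\varepsilon^{-\gamma d/(\gamma+d)}\big).$$

**Part (a).** Tabulating the Lipschitz map $\nabla L$ gives $C(\nabla L,\delta)=\tilde O(\delta^{-d})$. Lemma 7 on $Q$ gives $\tau_{\min}\le\gamma_{\min}$.

For the remaining inequality, let $L^\star(z)=-\min_QL_z$. Fix $y\in Q$ at distance at least $\sqrt\varepsilon$ from the boundary, and put $F(z)=L^\star(z)-\langle z,y\rangle$. This function is convex. Its minimum over $Z$ is $-L(y)$, attained at $\nabla L(y)$.

If a solver returns $\hat y$ on input $z$, then for every $z'$,

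$$L^\star(z')\ge\langle z',\hat y\rangle-L(\hat y)\ge L^\star(z)+\langle\hat y,z'-z\rangle-\varepsilon .$$

So $g=\hat y-y$ satisfies (2) for $F$. With $\tilde O(1)$ calls to the solver, Lemma 7 finds $\hat z$ with $F(\hat z)\le-L(y)+O(\varepsilon)$. For all $y'\in Q$, it follows that

$$\langle\hat z-\nabla L(y),\,y'-y\rangle\le L(y')-L(y)-\langle\nabla L(y),y'-y\rangle+O(\varepsilon)\le\tfrac12\|y'-y\|^2+O(\varepsilon).$$

Taking $y'-y$ of length $\sqrt\varepsilon$ in the direction of $\hat z-\nabla L(y)$ gives $\|\hat z-\nabla L(y)\|=O(\sqrt\varepsilon)$.

An arbitrary input can first be moved by $O(\sqrt\varepsilon)$ to a dyadic point $y$ of this kind. Hence $C(\nabla L,O(\sqrt\varepsilon))\le\tilde O(S(L,\varepsilon)+1)$, and $\gamma_{\min}\le2\tau_{\min}$. ∎

To obtain the upper endpoint of the interval in Theorem 5, let $\gamma$ decrease to $\gamma_{\min}$ in (b). If $\gamma_{\min}=d$, use $\gamma=d$.

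## Appendix C. The exponents are optimal

### C.1 A valley whose slope is a sum of signs

Let $\omega(x)$ equal $1$ for $x\le0$, $1-3x^2+2x^3$ on $[0,1]$, and $0$ for $x\ge1$. For $\theta\in\{\pm1\}^n$ and $(t,v)\in\mathbb R\times\mathbb R^{d-1}$, define

$$H_\theta(v)=\frac1{\sqrt n}\sum_{i=1}^n\theta_i\,\omega\big(2n\|v\|^2-n-i+1\big),\qquad b_\theta(t,v)=t\,\omega(2t^2-1)\,H_\theta(v).$$

Let $m_\theta=n^{-1/2}\sum_i\theta_i$. For $K\ge1$, call $\theta$ *tame* if $|\sum_{i\ge j}\theta_i|\le K\sqrt n$ for all $j$. Put $D=\operatorname{diag}(K,n^{3/2},\dots,n^{3/2})$.

**Lemma 8.** The function $b_\theta$ is $C^{1,1}$ and supported in $[-1,1]^d$. It equals $m_\theta t$ when $t^2\le\frac12$ and $\|v\|^2\le\frac12$. At any point, $\nabla_vb_\theta$ depends on at most one sign, whose index is determined by the point. There is a constant $\Lambda\ge4$, depending only on $d$, such that for tame $\theta$,

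$$|\partial_tb_\theta|\le\Lambda K,\qquad \|\nabla_vb_\theta\|\le\Lambda\sqrt n,\qquad -\tfrac\Lambda2D\preceq\nabla^2b_\theta\preceq\tfrac\Lambda2D\quad\text{a.e.}$$

*Proof.* The $i$th term of $H_\theta$ varies only on the shell $n+i-1<2n\|v\|^2<n+i$. These shells are disjoint and lie in $\frac12<\|v\|^2<1$. This gives the first three claims, together with $\|\nabla H_\theta\|=O(\sqrt n)$ and $\|\nabla^2H_\theta\|=O(n^{3/2})$.

Each value of $\sqrt nH_\theta$ lies between two consecutive tail sums, so tameness gives $|H_\theta|\le K$. The $tt$, $tv$ and $vv$ blocks of $\nabla^2b_\theta$ are therefore $O(K)$, $O(\sqrt n)$ and $O(n^{3/2})$. Since $\sqrt n\le(Kn^{3/2})^{1/2}$, the matrix $D^{-1/2}\nabla^2b_\theta D^{-1/2}$ has bounded norm. ∎

For tame $\theta$, the function

$$\tfrac\Lambda2\big(Kt^2+n^{3/2}\|v\|^2\big)+b_\theta(t,v) \tag{5}$$

has Hessian at least $\frac\Lambda2D$. Its gradient vanishes at $(t^*,0)$, where $t^*=-m_\theta/(\Lambda K)$, because $|t^*|\le\frac14$ places this point in the region where $b_\theta=m_\theta t$.

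### C.2 The lower bound of Theorem 4

**Parameters.** The cost $W$ is nondecreasing in $M$, so for $\gamma>d$ we may take $M=1$. Set

$$K=\log(1/\varepsilon),\qquad a=32\Lambda K\varepsilon,\qquad \varepsilon'=8\sqrt d\,\Lambda Ka=\tilde\Theta(\varepsilon).$$

Let $M'$ be the point of $[M_0(\varepsilon'),\ \varepsilon'^{-d/2}]$ nearest to $M$. Define $\ell,\rho$ by (3) at $(\varepsilon',M')$. Take

$$n=\lfloor(\rho^2/\varepsilon')^{2/3}\rfloor\ \text{ if }\gamma<2,\qquad n=1\ \text{ if }\gamma\ge2.$$

By (4), the cube holds at least $2^{-d}M'$ cells of shape $\ell\times\rho^{d-1}$ with disjoint interiors. Use $N$ of them, where $N\le M$ and $N\asymp\min\{M,M'\}$. It suffices to prove

$$W(M,\varepsilon)=\tilde\Omega\big(N(\ell/\varepsilon)^\gamma\big). \tag{6}$$

Indeed, by (4) this is the claimed bound with $\varepsilon'$ in place of $\varepsilon$, which changes only logarithmic factors.

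**The instances.** Write $y=(y_1,y')$. The cell with center $c_i$ has coordinates $(t,v)$ given by $y=c_i+\frac12(\ell t,\rho v)$. Give it a sign vector $\theta^i\in\{\pm1\}^n$. Let $R$ equal $a\,b_{\theta^i}(t,v)$ on cell $i$ and zero outside the cells. Put

$$L=L_0+R,\qquad L_0(y)=2a\Lambda\Big(\frac{Ky_1^2}{\ell^2}+\frac{n^{3/2}\|y'\|^2}{\rho^2}\Big),\qquad z_i=\nabla L_0(c_i).$$

Suppose every $\theta^i$ is tame. Lemma 8 gives $\frac12\nabla^2L_0\preceq\nabla^2L\preceq\frac32\nabla^2L_0$ almost everywhere. Also

$$\|\nabla^2L_0\|\le\frac{4a\Lambda K}{\varepsilon'}=\frac1{2\sqrt d}.$$

Since $L$ and its gradient vanish at the origin, we have $L\in\mathcal F$, and likewise $z_i\in Z$.

On cell $i$, the function $L_{z_i}$ is $a$ times (5), plus a constant. Write $m_i=m_{\theta^i}$. The lower Hessian bound holds throughout $Q$, so every $y\in Q$ satisfies

$$\operatorname{gap}_{z_i}(y)\ge\frac a{4\Lambda K}\,(\Lambda Kt+m_i)^2,\qquad t=\frac{2(y-c_i)_1}{\ell}. \tag{7}$$

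**The hierarchy.** By Lemma 8,

$$|\partial_1R|\le\delta_1:=\frac{2a\Lambda K}{\ell},\qquad \|\nabla_{y'}R\|\le\delta_2:=\frac{2a\Lambda\sqrt n}{\rho}.$$

Define

$$A_k=\nabla L_0+\Big(\mathbf 1_{\{2^{-k}<2\delta_1\}}\,\partial_1R,\ \ \mathbf 1_{\{2^{-k}<2\delta_2\}}\,\nabla_{y'}R\Big).$$

Each omitted part has norm at most $2^{-k-1}$, so Assumption 1 holds.

A query that includes $\partial_1R$ depends on at most the $n$ signs of one cell. A query that includes only $\nabla_{y'}R$ depends on at most one sign. Other queries depend on none. We regard all these signs as revealed by the query. Each revealed sign then costs at least $T/n$, where

$$T=\min\{(2\delta_1)^{-\gamma},\ n(2\delta_2)^{-\gamma}\}=\tilde\Omega\big((\ell/\varepsilon)^\gamma\big).$$

The last step uses $n^{1-\gamma/2}(\rho/\varepsilon')^\gamma\asymp I_{\varepsilon'}(\rho)=(\ell/\varepsilon')^\gamma$.

**The estimation argument.** Draw all signs independently and uniformly, and let $G$ be the event that every $\theta^i$ is tame. Hoeffding's inequality gives $\Pr(G^c)\le2Nne^{-K^2/2}$.

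Run the algorithm on $z_1,\dots,z_N$, answering with the formula for $A_k$ even when $G$ fails. Stop it just before its cost would exceed $NT/2$. Outside $G$, also stop it if its next action is undefined.

If it is stopped, set all $\hat m_i=0$. Otherwise let $\hat m_i$ be $-\Lambda Kt$ clipped to $[-K,K]$, with $t$ computed from $\hat y_i$ as in (7).

At most $Nn/2$ signs are revealed. Given the revealed signs and the algorithm's randomness, the other signs remain independent and uniform. Each contributes $1/n$ to the conditional variance of one $m_i$. Hence

$$\mathbb E\sum_i(\hat m_i-m_i)^2\ge N/2 .$$

Split this expectation into three events.

- On $G$ without stopping, (7) and the algorithm's guarantee bound the contribution by $4\Lambda KN\varepsilon/a=N/8$. Clipping does not increase the error, since $|m_i|\le K$.
- On $G^c$, the contribution is at most $N(K+\sqrt n)^2\Pr(G^c)\le N/8$, because $N$ and $n$ are polynomial in $1/\varepsilon$.
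- On $G$ with stopping, it is at most $NK^2\Pr(G,\text{ stopped})$.

Thus $\Pr(G,\text{ stopped})\ge1/(4K^2)$. On some tame instance, the original algorithm has expected cost at least $NT/(8K^2)$. This proves (6). ∎

### C.3 Proof of Theorem 5(c)

Use Lemma 8 with $n=K=1$, so that each bump carries one sign. Put $s=1-\tau/\gamma$. The hypotheses give $0<s\le\frac12$ and $sd\ge\tau$.

**A base with one curvature per scale.** For $j\ge1$, let

$$J_j=\Big[\frac1{j+1},\frac1j\Big],\qquad \lambda_j=\frac{2^{-(1-2s)j}}{8\Lambda\sqrt d}.$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=4\Lambda\lambda_j$ on $J_j$. Let $L_0(y)=\sum_{i=1}^d\psi(y_i)$.

**The bumps.** For all $j$ beyond a large constant, divide the cube $J_j^d$ into $p_j^d$ cells of side $r_j$, where

$$p_j=\lfloor2^{sj}|J_j|\rfloor,\qquad r_j=|J_j|/p_j\asymp2^{-sj},\qquad a_j=\lambda_jr_j^2\asymp2^{-j}.$$

Select the first $N_j=\min\{p_j^d,\lfloor2^{\tau j}\rfloor\}$ cells in lexicographic order. Since $sd\ge\tau$, we have $N_j\gtrsim2^{\tau j}j^{-2d}$. On a selected cell, with coordinates $y=c+\frac{r_j}2(t,v)$, add $a_jb_\theta(t,v)$ for a sign $\theta$ chosen below. Let $L$ be $L_0$ plus all these bumps.

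In the coordinates of a cell, $L_0$ has Hessian $a_j\Lambda$ times the identity. By Lemma 8, every partial sum is convex with Hessian norm at most $1/\sqrt d$, and so lies in $\mathcal F$. The bumps have disjoint interiors. At scale $j$ their values are $O(2^{-j})$ and their gradients are $O(2^{-j\tau/\gamma})$. The sum therefore converges in $C^1$, and $L\in\mathcal F$.

**Upper bounds, for any signs.** The base and its gradient have circuits of polylogarithmic size. Indeed, if $s=\frac12$ then $\psi$ is quadratic. Otherwise $\lambda_j$ decays geometrically, and $\psi''$ may be replaced by zero beyond logarithmically many pieces.

To compute $\nabla L$ within $\delta$, keep the scales with $2^{-j\tau/\gamma}\gtrsim\delta$. Their signs fill tables of total size $O(\delta^{-\gamma})$. Locating the cell and evaluating its bump take polylogarithmic size. Hence $C(\nabla L,\delta)=O(\delta^{-\gamma})$.

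To compute $L$ within $\eta$, keep the scales with $2^{-j}\gtrsim\eta$. This takes size $O(\eta^{-\tau})$, and Lemma 6(b) gives $S(L,\varepsilon)=\tilde O(\varepsilon^{-\tau})$.

**Reading the signs from a circuit.** Consider a selected cell of scale $j$, with center $c$ and sign $\theta$. First,

$$\partial_1L(c)-\partial_1L_0(c)=2\theta a_j/r_j,$$

so a gradient circuit of accuracy $a_j/r_j$ determines $\theta$.

Second, take $z=\nabla L_0(c)$. By (5), $L_z$ is minimized at $(t,v)=(-\theta/\Lambda,0)$. The sphere of radius $1/\Lambda$ around this point lies in the cell, and on it the gap is at least $a_j/(4\Lambda)$. By convexity, the same bound holds outside the sphere. Strictly inside it, $t$ has sign $-\theta$. So a solver of accuracy $a_j/(5\Lambda)$ also determines $\theta$.

**Choosing the signs.** Both decoding rules use only the circuit and $L_0$. Each therefore maps a circuit to one string of $N_j$ signs, regardless of the signs at other scales.

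Since $\log N_j=O(j)$, there are $2^{O(N_j/j)}$ circuits of size at most $N_j/j^2$. For large $j$, some string is decoded from none of them under either rule. Choose such a string at every scale. Then

$$C(\nabla L,\,a_j/r_j)>N_j/j^2,\qquad S\big(L,\,a_j/(5\Lambda)\big)>N_j/j^2 .$$

Finally, $a_j/r_j\asymp2^{-j\tau/\gamma}$, $a_j\asymp2^{-j}$ and $N_j\gtrsim2^{\tau j}j^{-2d}$. Monotonicity in the accuracy gives $C(\nabla L,\delta)=\tilde\Omega(\delta^{-\gamma})$ and $S(L,\varepsilon)=\tilde\Omega(\varepsilon^{-\tau})$ for all small $\delta$ and $\varepsilon$. ∎
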